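# The ε-Bisimulation Distance between Probabilistic Pushdown Automata Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\epsilon$-bisimulation distance $d$ on Probabilistic Automata (PA) that have a stack. On finite PAs this distance is computable in polynomial time, and on pushdown PAs it is decidable whether it equals zero. We prove that it nevertheless cannot be approximated. For every $0<\delta<1/2$, no algorithm distinguishes $d\le\delta$ from $d\ge 1-\delta$, even for pushdown Markov chains that terminate almost surely, with an exponentially decaying tail. Hence the trivial additive error $1/2$ is optimal, and no constant approximation factor is achievable.

For deterministic pushdown PAs, where a state may enable several actions, the undiscounted Kantorovich distance cannot be approximated either. If the probabilities of these automata are multiples of $1/N$, for a fixed even $N$, then the only non-trivial decidable question about the value of $d$ is whether it is zero.

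## 1 Introduction

The probabilities in a model are rarely known exactly, so it is more informative to measure how far apart two processes are than to ask whether they are bisimilar. A simple measure is the least error $\epsilon$ with which they can match each other at every step. It was introduced by Desharnais, Laviolette and Tracol [5] and extended to Probabilistic Automata by Tracol, Desharnais and Zhioua [18]. A main argument of [18] for this distance $d$ is algorithmic: it does not discount the future, and yet it is computable in polynomial time on finite systems.

Programs with recursive procedures are not finite systems. Their standard models are probabilistic pushdown automata and recursive Markov chains [8]. Exact comparison remains possible for them: Forejt, Jančar, Kiefer and Worrell [9] derived the decidability of bisimilarity from Sénizergues's theorem [17]. Discounted distances can also be approximated, by unfolding a bounded number of steps. One would therefore hope at least to tell whether $d$ is very small or very large.

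We show that this is impossible. We first treat deterministic PAs, in which each action labels at most one transition from a state. If all probabilities are multiples of $1/N$, then $d$ takes its values in $\{0,1/N,\dots,1\}$. For each even $N$ we construct a single automaton on which distance at most $1/N$ cannot be distinguished from distance $1$ (Theorem 2). The same instances give the same gap for the undiscounted Kantorovich distance, the other standard behavioural distance.

We then remove the choice of actions. For pushdown Markov chains and any $0<\delta<1/2$, the cases $d\le\delta$ and $d\ge1-\delta$ cannot be distinguished (Theorem 3). The chains that we construct terminate quickly, so their Kantorovich distance can be approximated by simple truncation. On these chains the comparison made in [18] is thus reversed: $d$ is the distance that is out of reach.

Both proofs start from one observation. Exact bisimilarity can check each step of a counter machine computation written on the stack, but this leaves the writer free to stall forever inside one step. An arbitrarily small tolerance makes it possible to compare two durations up to a constant factor, and this excludes stalling.

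For Markov chains there is a further difficulty. When $\epsilon$ is close to $1$, an $\epsilon$-bisimulation may ignore almost all outcomes of every random choice, including those that would start a check. We overcome this with a pool of candidate computations and with nested copies of that pool.

## 2 Probabilistic Pushdown Automata and ε-relations

We follow the terminology of [18]. All our distributions have finite support and total mass one, a restriction that only strengthens the lower bounds.

**Definition 1 (PA).** A *probabilistic automaton* consists of a countable set $S$ of states, a finite set of actions, and transitions $s\xrightarrow{a}\mu$, where $\mu$ is a distribution on $S$. It is *deterministic* if each state has at most one transition for each action. It is a *Markov chain* if each state has at most one transition altogether.

In a Markov chain the action serves as the label of the state. We write $s\xrightarrow{a}t$ when $\mu$ is concentrated on $t$, and $\mathsf{stop}$ for a state without transitions.

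**Definition 2 (Pushdown PA).** A *pushdown PA* is given by finite sets $Q$ of control states and $\Gamma$ of stack symbols, and finitely many rules $qX\xrightarrow{a}\mu$, where $\mu$ is a rational distribution on $Q\Gamma^*$. Its states are the configurations in $Q\Gamma^*$. Such a rule gives each configuration $qX\gamma$ an $a$-transition that reaches $q'\alpha\gamma$ with probability $\mu(q'\alpha)$.

There are no silent transitions.

**Definition 3 (ε-relations and the distance $d$ [5, 18]).** A relation $R$ is an *$\epsilon$-simulation* if, whenever $sRt$ and $s\xrightarrow{a}\mu$, there is a transition $t\xrightarrow{a}\nu$ with
$$\mu(E)\le\nu(R(E))+\epsilon\qquad\text{for all }E\subseteq S,$$
where $R(E)$ is the image of $E$ under $R$. A symmetric $\epsilon$-simulation is an *$\epsilon$-bisimulation*. The largest such relations are written $\prec_\epsilon$ and $\sim_\epsilon$. We put $d(s,t)=\inf\{\epsilon\in[0,1]\mid s\sim_\epsilon t\}$, with $\inf\emptyset=1$.

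On deterministic PAs these relations coincide with the *a priori* relations of [18], so our results cover those as well.

**Definition 4 (Kantorovich distance [2, 4]).** For a deterministic PA and $D:S\times S\to[0,1]$, let $\Phi(D)(s,t)=1$ if $s$ and $t$ enable different sets of actions. Otherwise let
$$\Phi(D)(s,t)=\max_{s\xrightarrow{a}\mu,\ t\xrightarrow{a}\nu}\ \min_{\omega}\ \sum_{s',t'}\omega(s',t')D(s',t'),$$
where $\omega$ ranges over the couplings of $\mu$ and $\nu$, and $\max\emptyset=0$. The *undiscounted Kantorovich distance* $\kappa$ is the least fixed point of $\Phi$. Equivalently, it is the least $D$ with $\Phi(D)\le D$.

The relations $\prec_\epsilon,\sim_\epsilon$ and the distances $d,\kappa$ are unchanged when states are replaced by bisimilar ones. We may therefore describe a PA abstractly, and then exhibit configurations bisimilar to its states.

**Theorem 1 ([9, Theorem 4.2], using [17]).** *It is decidable whether two configurations of a pushdown PA are bisimilar.*

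### 2.1 Couplings and apartness

From now on all PAs are deterministic. We need one tool for upper bounds and one for lower bounds.

A pair $(s,t)$ *progresses to $R$ with error $\epsilon$* if $s$ and $t$ enable the same actions and, for each of them, some coupling of the two distributions gives $R$ mass at least $1-\epsilon$.

**Lemma 1.** *If every pair of $R$ progresses to $R$ with error $\epsilon$, then $R\subseteq{\sim_\epsilon}$.*

*Proof.* A coupling $\omega$ of $\mu$ and $\nu$ with $\omega(R)\ge1-\epsilon$ gives
$$\mu(E)\le\omega(E\times R(E))+\epsilon\le\nu(R(E))+\epsilon,$$
and likewise in the other direction. So $R\cup R^{-1}$ is an $\epsilon$-bisimulation. □

**Definition 5 (Apartness).** For $0\le p<1$, being *$p$-apart* is the least symmetric relation closed under the following rules.

- **(A1)** If each of $s,t$ enables an action that the other does not, then $s,t$ are $p$-apart.
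- **(A2)** Let $s\xrightarrow{a}\mu$ and $t\xrightarrow{a}\nu$, and let $\mu(E)\ge1-p$. If every state of $E$ is $p$-apart from every state in the support of $\nu$, then $s,t$ are $p$-apart.

States that are $0$-apart are $p$-apart for every $p$.

**Lemma 2.** *If $s,t$ are $p$-apart and $\epsilon<1-p$, then neither $s\prec_\epsilon t$ nor $t\prec_\epsilon s$. In particular $d(s,t)\ge1-p$. If they are $0$-apart, then also $\kappa(s,t)=1$.*

*Proof.* We use induction on the derivation. Rule (A1) is immediate. For (A2), let $R$ be $\prec_\epsilon$ and let $F$ be the support of $\nu$. By induction $R(E)\cap F=\emptyset$ and $R(F)\cap E=\emptyset$. Since matching transitions are unique, $s\prec_\epsilon t$ would give $1-p\le\mu(E)\le\epsilon$, and $t\prec_\epsilon s$ would give $1=\nu(F)\le p+\epsilon$. Both are false.

When $p=0$, every coupling of $\mu$ and $\nu$ is concentrated on $E\times F$, where $\kappa=1$ by induction. □

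## 3 Countdowns and Counter Machines

Throughout this section, $N\ge2$ is an even integer.

### 3.1 Countdowns

**Definition 6 (Countdown).** A *countdown state* $\mathsf C(x,s)$ has an integer *value* $x$, a *continuation* $s$, and a *kind*, which is exact or random. It has one transition.

- If $x\le0$, it performs the action $\mathit{done}$ and moves to $s$.
- If $x>0$, it performs the action $\mathit{tick}$ and moves to the state $\mathsf C(x-j,s)$ of the same kind. For the exact kind, $j=2N$. For the random kind, $j$ is uniform in $\{N+1,\dots,2N\}$.

For an integer $n\ge1$, the *countdown of length $n$* starts with value $2Nn$.

An exact countdown of length $n$ makes $n$ ticks, and a random one makes between $n$ and $2n$. Two countdown states of the same kind, with values $x$ and $y$, are *close* if $x=y$, or if they are random and $2N|x-y|<\min(x,y)$.

**Proposition 1.** *Consider countdown states with continuations $s$ and $t$ respectively.*

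1. *Every close pair progresses with error $1/N$ to the set consisting of the close pairs and of $(s,t)$.*
2. *If $s=t$, random countdowns of lengths $m\le n$ are at Kantorovich distance at most $2N(n-m)/\sqrt m$.*
3. *If $s,t$ are $p$-apart, then so are the countdown states, whatever their values.*
4. *Whatever $s$ and $t$ are, exact countdowns of different lengths are $0$-apart. So are random countdowns of lengths $m$ and $n>2m$.*

*Proof.* (1) For equal values, use the same decrement on both sides. Otherwise assume that $\Delta=y-x>0$. Then $x>2N\Delta$, so both states tick. Couple a decrement $j<2N$ of $x$ with the decrement $j+1$ of $y$, and couple $2N$ with $N+1$. With probability $1-1/N$, the new difference is $\Delta-1$ and the smaller value is $x-j>2N(\Delta-1)$. The new pair is then close.

(2) Fix a coupling at each pair of states. The probability of reaching a pair that enables different actions is a function $D$ with $\Phi(D)\le D$, so it bounds $\kappa$.

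While the values differ, couple an odd decrement $j$ with $j+1$ and an even one with $j-1$. This permutes $\{N+1,\dots,2N\}$, because $N$ is even. Once the values agree, use equal decrements. The difference of the values is then a simple random walk, started at $\Delta=2N(n-m)$ and stopped at zero.

Both sides tick during the first $m$ steps, so there is no mismatch if the walk reaches zero within $m$ steps. Let $Z$ be a sum of $m$ independent uniform signs. By the reflection principle, the walk fails to do so with probability
$$\Pr(-\Delta\le Z<\Delta)\le\Delta\binom{m}{\lfloor m/2\rfloor}2^{-m}\le\frac{\Delta}{\sqrt m},$$
since the interval contains $\Delta$ integers with the parity of $m$.

(3) Use induction on $\max(x,0)+\max(y,0)$. If both values are positive, apply (A2) to $\mathit{tick}$. If exactly one is, apply (A1). If neither is, apply (A2) to $\mathit{done}$.

(4) In both cases the two states have disjoint sets of possible numbers of remaining ticks. When both tick, every pair of successors inherits this property. The induction of (3) therefore applies with $p=0$, and its last case never occurs. □

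The coupling in (2) is a classical one for random walks; see [15].

**Example 1.** Let $N=10$, with continuation $\mathsf{stop}$. Exact countdowns of lengths $1000$ and $1001$ have $d=1$. Random countdowns of lengths $1000$ and $1040$ have $d\le0.1$, while those of lengths $1000$ and $2001$ have $d=1$.

### 3.2 Reading a length from the stack

**Definition 7 (Weight).** A function $f:\Sigma^*\to\mathbb N$ is a *weight* if there is a deterministic finite automaton, with a positive integer on each transition, such that $f(w)$ is the sum collected by reading $w$ from right to left and then an end marker $\bot$.

Every weight satisfies $f(w)\ge|w|+1$.

**Lemma 3.** *Let $f$ be a weight. Suppose that the upper part of the stack holds $w$ above a marker $\bot$, with the last letter of $w$ on top. Finitely many rules, independent of $w$, implement the countdown of length $f(w)$ of either kind, up to bisimilarity. They remove $w$ and $\bot$ and leave the rest of the stack unchanged.*

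*Proof.* The control holds a state of the automaton for $f$ and an integer $r>-2N$, initially zero. The value represented is $r$ plus $2N$ times the sum still to be collected.

Until $\bot$ has been read, this value is positive, and the configuration ticks. If $r\le0$, it pops one symbol and adds to $r$ the corresponding integer multiplied by $2N$, which makes $r$ positive. Whether or not it pops, the same transition subtracts the decrement $j$ from $r$. Thus $r$ stays above $-2N$, and it never exceeds $2N$ times the largest integer in the automaton.

After $\bot$ has been read, the value is $r$, and the control finishes the countdown alone. We always keep an extra symbol at the bottom of the stack, so that rules still apply at this stage. □

### 3.3 Checking a computation with two weights

A *counter machine* has configurations $(\ell,x,y)\in\mathbb N^3$, made of a label and two counters. It is a finite set of instructions $(\ell,z,e)$, where $z$ specifies which counters are zero and $e\in\mathbb Z^3$. An instruction applies to a configuration with that label and that zero pattern, and adds $e$ to it, provided the result is in $\mathbb N^3$. Machines may be nondeterministic, and they include Minsky's two-counter machines [16].

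Computations start in $(0,0,0)$. List the components of the subsequent configurations as $n_1,n_2,n_3,n_4,\dots$, and put $n_i=0$ for $i\le0$. The *code* of the computation is the binary word
$$1^{n_1}0\,1^{n_2}0\,1^{n_3}0\cdots.$$
A *run* is the code of an infinite computation. A finite word is *legal* if it is a prefix of the code of some computation. It is *open* if it ends in $1$, and *closed* otherwise.

Put $c=4N^4$. Given weights $f_0,f_1$ on $\{0,1\}^*$, we call a word good or bad according to the following table. No word is both.

| | good | bad |
|---|---|---|
| $w$ closed | $f_0(w)=f_1(w)$ | $f_0(w)\ne f_1(w)$ |
| $w$ open | $f_0(w)\le f_1(w)$ and $c\,(f_1(w)-f_0(w))^2\le f_0(w)$ | $f_1(w)\ge c\,f_0(w)$ |

Since weights are integers and $c>2N$, a good open word satisfies
$$2N\bigl(f_1(w)-f_0(w)\bigr)<f_0(w)\qquad\text{and}\qquad\frac{2N\bigl(f_1(w)-f_0(w)\bigr)}{\sqrt{f_0(w)}}\le\frac1N.\tag{1}$$

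**Proposition 2.** *From a counter machine and $N$ one can compute weights $f_0,f_1$ such that every legal word is good, and every infinite word without a bad prefix is a run.*

*Proof.* Let $B\ge1$ bound the absolute values of the entries of the vectors $e$. Both weights have value $1$ on the empty word.

*Closed words.* Let $w=1^{n_1}0\cdots1^{n_i}0$ be arbitrary. For $1\le j\le i$, let $e_j$ be the integer in $[-B,B]$ congruent to $n_j-n_{j-3}$ modulo $2B+1$. Put $\chi(w)=1$ if $i$ is a multiple of $3$ and
$$\bigl(n_{i-5},\ \text{zero pattern of }(n_{i-4},n_{i-3}),\ (e_{i-2},e_{i-1},e_i)\bigr)$$
is not an instruction. Otherwise put $\chi(w)=0$. Define
$$f_0(w)=2\,(|w|+B+1+n_i),\qquad f_1(w)=2\,(|w|+B+1+n_{i-3}+e_i)+\chi(w).$$
Considering parity, we see that
$$f_0(w)=f_1(w)\iff\chi(w)=0\ \text{ and }\ n_i=n_{i-3}+e_i.\tag{2}$$

*Open words.* Let $w=v1^m$, with $v$ closed and $m\ge1$. With $M=64c^3B^2$, define
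$$f_0(w)=m+M(|v|+1),\qquad f_1(w)=2cm+M(|v|+1).$$

*These functions are weights.* The first symbol read tells whether $w$ is open. If so, each of the final $1$s contributes $1$ or $2c$, and every other symbol, including $\bot$, contributes $M$.

If $w$ is closed, each letter contributes $2$, and each $1$ in block $i$, respectively block $i-3$, contributes $2$ more. The remaining amount is positive and is collected on $\bot$. It depends only on $e_i$ and $\chi(w)$. A finite automaton can compute these from $i\bmod3$, the residues of the last six block lengths, and comparisons of those lengths with constants.

*Legal words are good.* For closed words this follows from (2). Let $v1^m$ be legal and open, and let $i$ be the index of the block being written. Then $n_i\ge m$, and so $n_{i-3k}\ge m-kB$ for all $k\ge0$. If $m>4B$, the word $v$ therefore contains at least $\lfloor m/(2B)\rfloor\ge m/(4B)$ blocks of length at least $m/2$, which gives $|v|\ge m^2/(8B)$. Whether or not $m>4B$, we obtain $m^2\le16B^2(|v|+1)$. Hence
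$$c\,(f_1(w)-f_0(w))^2\le4c^3m^2\le M(|v|+1)\le f_0(w).$$

*Words without a bad prefix are runs.* The word $v1^m$ is bad as soon as $m\ge M(|v|+1)$. So an infinite word without a bad prefix has infinitely many $0$s. By (2), each of its triples of blocks arises from the preceding triple by an instruction. □

## 4 Distances between Deterministic Pushdown PAs

### 4.1 The pseudo-metrics $d$ and $\kappa$

Turing machines below are started on the empty input.

**Theorem 2.** *Let $N\ge2$ be even. There is a deterministic pushdown PA, whose probabilities are all multiples of $1/N$, and an algorithm mapping each Turing machine $T$ to two of its configurations $s,t$, such that:*

1. *if $T$ does not halt, then $d(s,t)\le1/N$ and $\kappa(s,t)\le1/N$;*
2. *if $T$ halts, then $d(s,t)=\kappa(s,t)=1$, and neither state $\epsilon$-simulates the other for any $\epsilon<1$.*

*Proof.* Fix a counter machine that increments its first counter any number of times and then jumps to a deterministic universal two-counter machine [16]. Let $w$ be the code of the finite computation that loads the encoding of $T$ and makes the jump. Then $w$ is legal, and it extends to a run if and only if $T$ does not halt.

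Take $f_0,f_1$ from Proposition 2. For binary words $u$ and bits $b,b_0,b_1$, define
$$
\begin{aligned}
P(u,b)&\xrightarrow{\ \mathit{next}\ }\tfrac12\,P'(u,0,b)+\tfrac12\,P'(u,1,1\oplus b),\\
P'(u,b_0,b_1)&\xrightarrow{\ \sigma\ }P(u\sigma,b_\sigma)\qquad(\sigma\in\{0,1\}),\\
P(u,b)&\xrightarrow{\ \mathit{check}\ }\mathsf C(2Nf_b(u),\mathsf{stop}).
\end{aligned}
$$
The countdown is random if $u$ is open and exact if $u$ is closed. Thus $\mathit{next}$ chooses uniformly a pair of bits whose sum modulo $2$ is $b$. Keeping $u$ on the stack and the bits in the control, Lemma 3 gives a pushdown PA that does not depend on $T$. Let $s=P(w,0)$ and $t=P(w,1)$.

(1) Let $W$ be a run extending $w$. Let $R$ consist of

- the pairs $(P(u,b),P(u,1\oplus b))$, where $u$ is a prefix of $W$;
- the pairs $(P'(u,b_0,b_1),P'(u,b_0',b_1'))$ whose bits differ exactly in coordinate $\sigma$, where $u\sigma$ is a prefix of $W$.

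For $\mathit{next}$, couple the outcomes by flipping coordinate $\sigma$, where $\sigma$ is the next letter of $W$. This coupling is concentrated on $R$. From a pair of the second form, action $\sigma$ leads into $R$, and the other action leads to two identical states.

All prefixes of $W$ are good. By (1), the action $\mathit{check}$ therefore leads to close countdowns, and by Proposition 1(2) their Kantorovich distance is at most $1/N$. Apply Lemma 1 and Proposition 1(1) to the union of $R$, the identity and the close pairs. This gives $d(s,t)\le1/N$.

Now let $D=\min(\kappa,1/N)$ on $R$ and $D=\kappa$ elsewhere. Monotonicity gives $\Phi(D)\le\kappa$, and the couplings above give $\Phi(D)\le1/N$ on $R$. So $\Phi(D)\le D$, and $\kappa(s,t)\le1/N$.

(2) Call $u$ *refuted* if $P(u,0)$ and $P(u,1)$ are $0$-apart. Bad words are refuted, by Proposition 1(4) and the action $\mathit{check}$.

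If both $u0$ and $u1$ are refuted, then so is $u$. Indeed, two pairs of bits with different sums differ in some coordinate $\sigma$, and action $\sigma$ shows that the corresponding $P'$-states are $0$-apart. Rule (A2) then applies to $\mathit{next}$.

Suppose that $w$ is not refuted. We can then extend it forever, letter by letter, through words that are not refuted and hence not bad. The prefixes of $w$ are legal, so they are not bad either. By Proposition 2 we obtain a run, which is impossible when $T$ halts. So $w$ is refuted, and Lemma 2 concludes the proof. □

The way in which the coupling selects the next letter is an instance of *Defender's forcing* [13], in the probabilistic form used in [3, 9].

### 4.2 What remains decidable

Suppose that all probabilities are multiples of $1/N$. The inequalities of Definition 3 then depend only on $\lfloor N\epsilon\rfloor$. So $d$ takes its values in $\{0,1/N,\dots,1\}$, and it vanishes exactly on bisimilar pairs.

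**Corollary 1.** *Let $N\ge2$ be even and $V\subseteq\{0,1/N,\dots,1\}$. For deterministic pushdown PAs whose probabilities are multiples of $1/N$, the question "$d(s,t)\in V$?" is decidable if and only if $V$ contains all the non-zero values or none of them.*

*Proof.* In these cases the question is trivial or is decided by Theorem 1. Otherwise there are $1\le k<l\le N$ such that $V$ contains exactly one of $k/N$ and $l/N$. Take $s,t$ from Theorem 2. Add states $z,z_0,z_1$, each enabling one fresh action of its own, and states $s',t'$ with
$$
\begin{aligned}
s'&\xrightarrow{a}\tfrac lN\,s+(1-\tfrac lN)\,z,&\qquad s'&\xrightarrow{a'}\tfrac kN\,z_0+(1-\tfrac kN)\,z,\\
t'&\xrightarrow{a}\tfrac lN\,t+(1-\tfrac lN)\,z,&\qquad t'&\xrightarrow{a'}\tfrac kN\,z_1+(1-\tfrac kN)\,z.
\end{aligned}
$$
Matching $a'$ requires error exactly $k/N$. Matching $a$ requires error at most $1/N$ if $T$ does not halt, and exactly $l/N$ if it does. So $d(s',t')$ is $k/N$ in the first case and $l/N$ in the second. □

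Theorem 2 also applies to distances other than $d$ and $\kappa$.

**Corollary 2.** *Let $D$ be a real-valued function on pairs of configurations of deterministic pushdown PAs. Suppose that $D$ tends uniformly to $0$ as $\max(d,\kappa)\to0$, and that $D\ge\gamma$ whenever $d=\kappa=1$, for some constant $\gamma>0$. Then no algorithm approximates $D$ within a fixed additive error $\eta<\gamma/2$.*

*Proof.* Choose an even $N$ such that $D\le(\gamma-2\eta)/2$ whenever $\max(d,\kappa)\le1/N$. An approximation would separate the two cases of Theorem 2. □

## 5 The Distance $d$ on Pushdown Markov Chains

The previous proof uses the choice of actions twice: to follow the letter at which the bits differ, and to start a check at the right moment. Replacing these choices by coin tosses does not preserve a gap close to $1$, because a relation with a large tolerance can ignore the unwelcome outcome. We need random choices of which *almost every* outcome brings a mismatch nearer.

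**Theorem 3.** *Let $0<\delta<1/2$. There is an algorithm mapping each Turing machine $T$ to a pushdown Markov chain and two configurations $s,t$, such that:*

1. *if $T$ does not halt, then $d(s,t)\le\delta$;*
2. *if $T$ halts, then $d(s,t)\ge1-\delta$, and neither state $\epsilon$-simulates the other for any $\epsilon<1-\delta$;*
3. *in both cases, the probability of making more than $n$ steps from $s$ or from $t$ decreases exponentially in $n$.*

Fix an even $N\ge2/\delta$ and put $p=2/(N+1)<\delta$. From $T$ compute a counter machine that has a run if and only if $T$ does not halt [16]. Let $f_0,f_1$ be the weights of Proposition 2.

### 5.1 Pools

Instead of choosing the next letter, the chain keeps both possibilities and then discards a random candidate. The idea is related to zero-error list decoding with feedback [7].

**Definition 8 (Pool).** A *pool* is a list of $N$ entries $(u,b)$, each made of a binary word and a bit. The initial pool $I_b$ consists of $N$ copies of $(\lambda,b)$, where $\lambda$ is the empty word. To *advance* a pool with $r\in\{0,1\}$ and $i\in\{1,\dots,N+1\}$:

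1. remove the first entry $(u,b)$;
2. append the entries $(u0,r)$ and $(u1,r\oplus b)$;
3. delete the $i$-th of the resulting $N+1$ entries.

The *history* of a pool is the sequence of indices $i$ used since its initialisation, and we regard it as part of the pool.

The history $h$ determines all the words of the pool. Let $u(h)$ be the first of them, and put
$$F_b(h)=|h|+f_b(u(h)).$$

**Example 2.** For $N=4$ and history $2,1,3$, the successive lists of words are
$$(\lambda,\lambda,\lambda,\lambda),\qquad(\lambda,\lambda,0,1),\qquad(0,1,0,1),\qquad(1,0,00,01).$$

**Lemma 4.** *The functions $F_0,F_1$ are weights on histories. Consider countdowns of lengths $F_0(h)$ and $F_1(h)$, random if $u(h)$ is open and exact otherwise. They are close if $u(h)$ is good, and $0$-apart if $u(h)$ is bad.*

*Proof.* An automaton reading $h$ from right to left can follow the position $k$ of the ancestor of the first entry, starting with $k=1$. On reading $i$, it finds the position before the deletion, which is $k'=k$ if $k<i$ and $k'=k+1$ otherwise.

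- If $k'\le N-1$, the entry came unchanged from position $k'+1$.
- If $k'\ge N$, it came from position $1$ by appending the letter $k'-N$.

This produces $u(h)$ from right to left. We feed these letters to the automaton for $f_b$ and add $1$ for each symbol of $h$. So $F_b$ is a weight.

Write $u=u(h)$. We have $F_1(h)-F_0(h)=f_1(u)-f_0(u)$ and $F_0(h)\ge f_0(u)$. With (1) and Proposition 1(4), this settles good words and bad closed words.

At each advance, a surviving entry moves forward by at least one position. So among any $N$ consecutive advances, at least one extends the ancestor of $u$. Hence $|h|<N(|u|+1)\le Nf_0(u)$. For a bad open word we obtain
$$F_1(h)\ge c\,f_0(u)>2(N+1)f_0(u)\ge2F_0(h),$$
and Proposition 1(4) applies. □

### 5.2 Nested pools

A check consumes the history that it reads, so the chain cannot check a pool after every advance. It keeps $N$ pools instead, and checks all the later ones whenever an earlier one advances.

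The chain has a fixed *side* $\beta\in\{0,1\}$ and pools $\pi_1,\dots,\pi_N$, initially all equal to $I_\beta$. It repeats the following *round*.

1. Perform the action $\mathit{toss}$, drawing $j$ uniformly from $\{0,\dots,N\}$. Then perform the action $j$.
2. For $l=N,N-1,\dots,j+1$, *check* the pool $\pi_l$. If its history is $h$ and its first entry is $(u,b)$, this means running the countdown of length $F_b(h)$, random if $u$ is open and exact otherwise. The countdown continues with the rest of the round, with $\pi_l$ reset to $I_\beta$.
3. If $j=0$, stop. Otherwise perform $\mathit{toss}$, drawing $(r,i)$ uniformly and advancing $\pi_j$ with it. Then perform the action $i$.

Let $s$ and $t$ be the initial states of sides $0$ and $1$. Note that $j$ and $i$ are announced, whereas $r$ is not.

This is a pushdown Markov chain. The stack holds the $N$ histories, each above its own marker, with that of $\pi_N$ on top. The control holds $\beta$, the current point of the round, and the bit and last letter, if any, of every entry of every pool. Step 2 is implemented by Lemmas 3 and 4, and it exposes the history of $\pi_j$. Step 3 pushes $i$ and then $N-j$ markers.

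*Proof of Theorem 3.*

**Termination.** Each round is the last with probability $1/(N+1)$. A round pushes at most $N$ symbols and makes at most four steps outside countdowns. The duration of a countdown is at most a constant times the number of symbols that it pops. So the total number of steps is at most a constant times the number of rounds, where the constants depend on the chain. This proves (3).

**The machine does not halt.** Fix a run $W$. Two pools are *matched* if they have the same history and every entry at which their bits differ carries a prefix of $W$. The pools $I_0$ and $I_1$ are matched.

Relate a state of side $0$ to a state of side $1$ when they are at the same point of a round, have drawn the same $j$ and $i$ so far in that round, and have matched pools at every index. Inside a countdown, require in addition that they are close. We verify the hypothesis of Lemma 1 with error $1/N$.

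In step 1, draw the same $j$ on both sides.

When a check begins, either the first bits agree and the lengths are equal, or the first word is a prefix of $W$ and is therefore good. By Lemma 4 the countdowns are close, and Proposition 1(1) applies. Their continuations are related, since $I_0$ and $I_1$ are matched.

In step 3, draw the same $i$. If the first bits agree, draw the same $r$ as well. Otherwise let $u$ be the first word and let $u\sigma$ be a prefix of $W$. Draw opposite bits $r$ if $\sigma=0$, and equal ones if $\sigma=1$. Of the two new entries, only the one carrying $u\sigma$ has different bits, so the pools remain matched.

Hence $d(s,t)\le1/N\le\delta$, which proves (1).

**The machine halts.** There is no run. By Proposition 2 and König's lemma, there is an $L$ such that every binary word of length $L$ has a bad prefix.

Consider two pools with the same history. A *witness* is a position $k$ at which their bits differ and whose word $u$ has no bad proper prefix. In particular $|u|\le L$. The *rank* of the witness is $0$ if $k=1$ and $u$ is bad, and is
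$$(L-|u|)N+k$$
otherwise. A pair of pools is *ranked* if it has a witness, and its rank is the least rank of a witness. The pair $(I_0,I_1)$ is ranked. By Lemma 4, the checks of a pair of rank $0$ are $0$-apart.

*Claim.* For a pair of positive rank, there is a set $X$ of at most two indices with the following property. For all $i\notin X$ and all bits $r,r'$, advancing the two pools with $(r,i)$ and $(r',i)$ gives a ranked pair of smaller rank.

To prove it, take a witness of least rank, with position $k$ and word $u$.

- If $k>1$, let $X=\{k-1\}$. The witness survives and moves forward, so its rank decreases.
- If $k=1$, let $X=\{N,N+1\}$. As the rank is positive, $u$ has no bad prefix at all, and $|u|<L$. Both new entries survive. Their bits have different sums modulo $2$ in the two pools, so one of them is a witness. Its rank is at most $(L-|u|-1)N+N$, which is less than $(L-|u|)N+1$.

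This proves the claim.

Now consider two states of sides $0$ and $1$ at the beginning of a round, all of whose pairs of pools are ranked. Let $(\rho_1,\dots,\rho_N)$ be the vector of ranks. We prove that the states are $p$-apart, by induction on this vector in the lexicographic order.

Let $j^*$ be the largest index with $\rho_{j^*}=0$, or $j^*=0$ if there is none. Side $0$ draws some $j\ne j^*$ with probability $N/(N+1)\ge1-p$. By (A2), it suffices to show that each such outcome is $p$-apart from every outcome $j'$ of side $1$. If $j'\ne j$, the next actions differ and (A1) applies. If $j'=j$, there are two cases.

*Case $j<j^*$.* The pools of index $j^*$ are checked in this round, and the states that begin this check are $0$-apart. Proposition 1(3) carries apartness backwards through the preceding checks, and (A2) carries it through the action $j$.

*Case $j>j^*$.* Then $j\ge1$ and $\rho_j>0$. Consider the states that begin step 3, and take $X$ from the claim for the pools of index $j$. Side $0$ draws $(r,i)$ with $i\notin X$ with probability at least $1-p$. Let side $1$ draw any $(r',i')$.

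If $i'\ne i$, rule (A1) applies. If $i'=i$, then at the beginning of the next round the ranks before index $j$ are unchanged, the rank at $j$ is smaller, and all later pairs are $(I_0,I_1)$. These states are $p$-apart by induction, and so are their predecessors under the action $i$. By (A2), the states that begin step 3 are $p$-apart. We go backwards through step 2 and the action $j$ as in the first case.

This completes the induction. In particular $s$ and $t$ are $p$-apart, and Lemma 2 gives (2). □

**Corollary 3.** *The following hold for pushdown Markov chains, even from configurations that terminate in finite expected time.*

1. *No algorithm approximates $d$ within a fixed additive error smaller than $1/2$, or within any constant factor.*
2. *For every fixed $0<\epsilon<1$, both $\sim_\epsilon$ and $\prec_\epsilon$ are undecidable.*
3. *For $0<\delta<1/2$, no sound proof system with recursively enumerable theorems proves $d(s,t)<1-\delta$ for all pairs with $d(s,t)\le\delta$.*

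*Proof.* An algorithm for (1) or (2) would separate the two cases of Theorem 3 for a small enough $\delta$. A system as in (3) would enumerate the Turing machines that do not halt. □

The additive bound is optimal, since the constant answer $1/2$ has error at most $1/2$.

### 5.3 Comparison to other results on distances

On finite systems both distances are computable. For $d$ this is shown in [5, 18]. More recent work characterises $d$ through the Lévy–Prokhorov lifting [6] and extracts distinguishing formulas in polynomial time [10]. For $\kappa$, see [1, 2, 3]. The total variation distance of finite hidden Markov models has an undecidable threshold problem, but it can still be approximated [14]. Theorems 2 and 3 exclude approximation as well.

For pushdown PAs, the closest results are the decidability of bisimilarity [9], and that of simulation when one of the two systems is finite [12]. We know of no earlier inapproximability result for $d$ or $\kappa$ on these models.

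Inclusion between deterministic pushdown processes has long been known to be undecidable [11], but the usual reductions do not suggest a large gap. Informally, each process there verifies one part of a computation, and the parts can be corrupted independently. The triangle inequality then bounds the distance on a correct computation by the sum of three distances on corrupted ones. In our reductions the two sides write the same word, and the tolerance is spent only on excluding stalling.

Finally, Theorem 3 is false with $\kappa$ in place of $d$. For a Markov chain, $\Phi^n(0)(s,t)$ is the least probability, over step-by-step couplings, of a mismatch at one of the times $0,\dots,n-1$. It is computable, and it falls short of $\kappa(s,t)$ by at most the probability that the chain started in $s$ has not stopped at time $n-1$. So $\kappa$ can be approximated to any precision whenever termination is almost sure.

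## 6 Conclusion

The decidability of bisimilarity for pushdown PAs does not survive any fixed tolerance $0<\epsilon<1$. The distance $d$ admits no non-trivial additive or constant-factor approximation, even on pushdown Markov chains that terminate quickly. When states may enable several actions, the undiscounted Kantorovich distance admits none either.

Our constructions use control states and several stack symbols. They do not settle whether $d$ can be approximated for one-counter automata or for stateless pushdown automata. These are the natural classes in which to look for positive results.
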